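# Optimal Concentration of Quantum Neural Tangent Kernels under Local Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expressive data encodings force the quantum neural tangent kernel to concentrate at zero. For a global loss on $n$ qubits, Yu *et al.* bounded the probability of a non-negligible kernel entry by roughly $16^{-n}$ for global 2-design encodings, but only by $4^{-n}$ for local, unentangled ones. Here we determine how far the local bound can be improved. For a global loss with subexponential parameter count and inverse precision, and for each fixed $t\ge2$, we prove that the worst-case probability over circuits and local $t$-designs is $\lfloor (t+2)^2/4\rfloor^{-2n}2^{o(n)}$. The single-qubit states may be arbitrarily correlated. At $t=2$ the rate is $16^{-n}$, as for global encodings, although the variance can be as large as $9^{-n}$. For arbitrary observables and independently encoded qubits, the exponent 2 in the bound of Yu *et al.* can be raised to $\ln 9/\ln(9/5)=3.738\ldots$ and no further. For independent qubits we also find the optimal exponents for bounded observables at fixed precision and parameter count.

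---

Variational quantum models are trained from measured expectation values, so they are useful only when those values vary enough to be resolved. In large systems they often do not. Gradients can vanish on barren plateaus [1], quantum kernels can concentrate exponentially [2], and the two effects are closely related [3].

The neural tangent kernel [4] and its quantum version, the QNTK [5], describe gradient descent in wide models. The QNTK has been studied under random initialization [6] and for random quantum data [7]. Yu, Li, Ye, Lu, Han and Deng [8] proved that expressive encodings make it concentrate over the input data. They treated both global encodings and local encodings into product states. Their local bound is exponentially weaker than their global one, and neither comes with a lower bound. This leaves open whether unentangled encodings really concentrate more slowly.

In this paper we answer that question. (i) For global losses, we determine the worst-case tail probability of local $t$-designs up to polynomial factors, without assuming independence between qubits. Under the hypothesis of Ref. [8], its exponential rate equals that of global encodings. (ii) For arbitrary observables and independent qubits, we find the optimal exponent in the inequality of Ref. [8]. (iii) For bounded observables and independent qubits, we find the optimal dependence on the size of the observable.

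The usual tail bounds for $t$-designs use moments of order at most $t$ [2,8,9], and we show that these cannot give result (i). We instead control moments of very high order through polynomial majorants. Majorants built from quadrature rules are classical, and have been used for spherical designs [10] and for bits with limited independence [11]. The new step is an induction that builds them for arbitrary entangled observables. Results (ii) and (iii) build on hypercontractivity [12–15] and on an inequality of Kane and Tao [16]. Montanaro [17] earlier applied hypercontractivity to products of designs.

*Expressibility of local encoding.*— A local encoding maps a random input to a product state $|x\rangle=\bigotimes_{i=1}^n|x_i\rangle$. Following Ref. [8], its expressibility is measured by the trace norm

$$\mathcal M^{[t]}=\big\|\,\mathbb E\,(|x\rangle\langle x|)^{\otimes t}-\mathbb E_{\rm Haar}(|x\rangle\langle x|)^{\otimes t}\big\|_{\rm tr},$$

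where the second average is over independent Haar-random qubits. We call the encoding a *local $t$-design* if $\mathcal M^{[t]}=0$. Equivalently, it reproduces the Haar average of every polynomial of degree at most $t$ in each Bloch vector.

The states $|x_i\rangle$ depend on the same input and need not be independent. When they are, we call the design *independent*.

Two constants will appear. The first is

$$D_t=\lfloor (t+2)^2/4\rfloor ,$$

the Delsarte–Goethals–Seidel lower bound on the size of a $t$-design on the sphere [10]. The second, $a_t\in(0,1)$, is the largest interior node of the quadrature rule in Sec. SI. In particular, $(D_2,a_2)=(4,\frac13)$ and $(D_3,a_3)=(6,\frac12)$.

*Quantum neural tangent kernel.*— Let $U(\theta)$ consist of arbitrary fixed gates and $\Lambda$ trainable gates $e^{i\theta_\lambda G_\lambda}$, with Hermitian generators of operator norm at most one. For an observable $O$, put $A_\lambda=\partial_{\theta_\lambda}(U^\dagger OU)$ and $\phi_\lambda(x)=\langle x|A_\lambda|x\rangle$. The QNTK is

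$$K(x,x')=\sum_{\lambda=1}^\Lambda\phi_\lambda(x)\phi_\lambda(x').$$

Throughout, $\theta$ is fixed and $x,x'$ are independent samples from the same encoding. We write

$$P_\epsilon=\Pr\big(|K(x,x')|\ge\epsilon\big),\qquad \beta=2^{-n}\operatorname{tr}O^2 .$$

For exact 2-designs, and up to constant factors, the two theorems of Ref. [8] state that

$$P_\epsilon\lesssim 4^{-n}(\Lambda\beta/\epsilon)^2\ \ \text{(global)},\qquad P_\epsilon\lesssim(\Lambda\beta/\epsilon)^2\ \ \text{(local)}.\tag{1}$$

The global loss $O=(|0\rangle\langle0|)^{\otimes n}$ has $\beta=2^{-n}$, which gives the rates $16^{-n}$ and $4^{-n}$.

*Optimal concentration of QNTK.*— Our main result concerns losses with small $\operatorname{tr}O^2$.

**Theorem 1 (Global Loss).** *Fix $t\ge2$. There is a constant $C$, depending only on $t$, with the following properties. Let $n\ge2$, and suppose that*

$$\ell=\frac{\ln(\Lambda\operatorname{tr}O^2/\epsilon)}{\ln(1/a_t)}\in[1,n].$$

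*(a) For every circuit, every such observable and every local $t$-design,*

$$P_\epsilon\le C^{\ell}\,(n/\ell)^{\ell+C}\,D_t^{-2n}.\tag{2}$$

*For $t=2$, this holds for every local encoding if $D_2^{-2n}$ is replaced by $(4^{-n}+\mathcal M^{[2]})^2$.*

*(b) For $O=(|0\rangle\langle0|)^{\otimes n}$ and every such $\Lambda,\epsilon$, there are a circuit, a parameter value and a local $t$-design with*

$$P_\epsilon\ge C^{-\ell}\,(n/\ell)^{\ell-1}\,D_t^{-2n}.\tag{3}$$

*Proof.* We give the idea here and the complete argument in Sec. SII. There is a nonnegative polynomial $f$ of degree $t$ on $[0,1]$ with $f(1)=1$ and mean $1/D_t$. A local $t$-design fixes the average of any product of such polynomials on distinct qubits. For large $q$, we bound $|\langle x|A|x\rangle|^q$ pointwise by a positive combination of these products, removing one qubit at a time. This gives

$$\mathbb E\,|\langle x|A|x\rangle|^q\le\big(D_t^{-1}+c\,a_t^{\,q}\big)^n(\operatorname{tr}A^2)^{q/2}\tag{4}$$

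for every Hermitian $A$, with $c$ depending only on $t$. Optimizing Markov's inequality over $q$ proves (a). Part (b) follows from the example in Eq. (5) below. ∎

The bounds (2) and (3) differ by a polynomial in $n$ and $\Lambda\operatorname{tr}O^2/\epsilon$. We have not optimized $C$, and our value is large. When $1\le\ell=o(n)$, the worst-case probability is $D_t^{-2n}2^{o(n)}$. For $t=2,3,4$ the rates are $16^{-n}$, $36^{-n}$ and $81^{-n}$.

The proof also controls whole kernel matrices in this regime. For fixed $\delta>0$ and at most $D_t^{(1-\delta)n}$ samples, every entry, including the diagonal, is below $\epsilon$ in magnitude with probability $1-o(1)$. In the example below, an entry equal to $\Lambda$ appears once the number of samples is much larger than $D_t^n$.

We next keep the form of the local bound in Eq. (1) and ask for its best exponent.

**Theorem 2 (Arbitrary Observables).** *Let $\Xi=4\Lambda\beta/\epsilon$ and $q_*=\ln9/\ln(9/5)$. For all circuits, observables and $\epsilon>0$, we have $P_\epsilon\le\Xi^{\,q}$ with*

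- *$q=3$ for every local 2-design;*
- *$q=q_*$ for every independent local 2-design;*
- *$q=4$ for every independent local 3-design and every local 4-design.*

*Conversely, a bound $P_\epsilon\le2^{o(n)}\Xi^{\,q}$, uniform in the circuit, the observable and $\epsilon$, requires $q\le q_*$ for independent tetrahedral states and $q\le4$ for independent Haar-random states.*

*Proof.* For independent qubits, the required norm inequality reduces to one qubit. Among single-qubit 2-designs the tetrahedron is extremal, and the resulting two-point inequality holds exactly up to $q_*$. The exponent 3 is a short consequence of the hypercontractive inequality of Montanaro and Osborne [15], and the exponent 4 is a form of Bonami's lemma [12]. The details and the lower bounds are in Sec. SIII. ∎

If $O$ is bounded and we allow a higher power of $\Lambda/\epsilon$, the power of $\beta$ improves further.

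**Theorem 3 (Bounded Observables).** *Let $\alpha_2=4$, $\alpha_3=\log_236$, and $\alpha_t=6$ for $t\ge4$. For each $0<\alpha<\alpha_t$ there is a $q$, independent of $n$, such that*

$$P_\epsilon\le(4\Lambda/\epsilon)^q\beta^{\alpha}$$

*for every independent local $t$-design, every circuit, every $\epsilon>0$ and every $O$ of operator norm at most one. For $\alpha>\alpha_t$, no bound of the form $P_\epsilon\le{\rm const}\cdot\beta^\alpha$ holds on this class, even at $\Lambda=1$ and $\epsilon=1/4$.*

*Proof.* We use the same one-qubit reduction with large Schatten exponents. The lower bounds come from the global loss when $t=2,3$, and from a threshold on the total magnetization when $t\ge4$. See Sec. SIV. ∎

*Extremal encodings.*— Section SI constructs a single-qubit $t$-design $\mu_t$ with mass $1/D_t$ at $|0\rangle$. It is the tetrahedron for $t=2$ and the octahedron for $t=3$. Encode the qubits independently with $\mu_t$, rotating the first copy so that $|0\rangle$ is sent to the $+1$ eigenstate of $Y$.

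Take the global loss and $U=\prod_\lambda e^{i\theta_\lambda X_1}$ at $\theta=0$. Then $A_\lambda=-Y\otimes(|0\rangle\langle0|)^{\otimes(n-1)}$, and

$$K(x,x')=\Lambda\,\langle x_1|Y|x_1\rangle\langle x'_1|Y|x'_1\rangle\prod_{i=2}^nu_iu_i',\qquad u_i=|\langle0|x_i\rangle|^2 .\tag{5}$$

Thus $K=\Lambda$ with probability at least $D_t^{-2n}$.

This example has variance $\Lambda^29^{-n}$, and $\mathbb E|K|^t$ is of order $\Lambda^t(t+1)^{-2n}$. Since $D_t>t+1$, Markov's inequality with a moment of order at most $t$ cannot prove Theorem 1.

The same circuit shows that the global bound in Eq. (1) is already optimal at $\epsilon=\Lambda$. Let $O=|0\rangle\langle0|\otimes\Pi$, where $\Pi$ is a projector of rank $R$. A complete set of mutually unbiased bases is a global 2-design with $2^n(2^n+1)$ states [18]. Rotate it so that one basis diagonalizes $Y\otimes\Pi$. Then $2R$ of its states have $|\phi_\lambda|=1$, so $P_\Lambda\ge R^216^{-n}=4^{-n}\beta^2$.

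*Discussion and Conclusion.*— For a global loss with subexponential $\Lambda/\epsilon$, local and global 2-designs have the same worst-case exponential rate. Avoiding entanglement in the encoding can increase the variance exponentially. It changes the worst-case probability of a non-negligible entry only by a subexponential factor.

For a Pauli observable, $\beta=1$ and the local bounds give no decay. This is unavoidable in a statement about all circuits. With $O=Y_1$ and one rotation generated by $X_1$, the kernel depends only on the first qubit.

One question remains open. For correlated local 2-designs we only locate the best exponent of Theorem 2 in the interval $[3,q_*]$. Likewise, we do not know whether Theorem 3 needs independence. Theorem 1 shows that correlations do not affect the rate for the global loss.

---

# Supplemental Materials

## SI. Techniques used in the proofs

### A. From derivatives to the kernel

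For an operator on $n$ qubits, let $\|A\|_p=(2^{-n}\operatorname{tr}|A|^p)^{1/p}$ and $\|A\|_{\rm HS}=(\operatorname{tr}|A|^2)^{1/2}$. We have $A_\lambda=i[U^\dagger OU,\tilde G_\lambda]$, where $\tilde G_\lambda$ is unitarily conjugate to $G_\lambda$. Hence

$$\|A_\lambda\|_p\le2\|O\|_p\qquad(p\ge1).\tag{S1}$$

Since $x$ and $x'$ are independent, Minkowski's inequality gives $\|K\|_{L^q}\le\sum_\lambda\|\phi_\lambda\|_{L^q}^2$. Therefore

$$P_\epsilon\le\Big(\epsilon^{-1}\sum_\lambda\|\phi_\lambda\|_{L^q}^2\Big)^q .\tag{S2}$$

For $q\ge2$, the same argument in $L^{q/2}$ bounds $\Pr(K(x,x)\ge\epsilon)$ by the square root of the right side. The statement about whole kernel matrices follows from this, a union bound, and $K(x,x')^2\le K(x,x)K(x',x')$.

### B. Quadrature and extremal designs

For a Haar-random qubit, the overlap $u=|\langle\zeta|x\rangle|^2$ with any fixed state $\zeta$ is uniform on $[0,1]$.

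Let $m=\lfloor t/2\rfloor$. Let $Q_t$ be the Gauss–Radau rule on $[0,1]$ with endpoint node $1$ if $t$ is even, and the Gauss–Lobatto rule if $t$ is odd. In both cases there are $m$ interior nodes $\xi_1<\dots<\xi_m=a_t$. These rules have positive weights, are exact up to degree $t$, and give the node $1$ weight $1/D_t$ [19].

Define

$$f(u)=u^{t-2m}\prod_{j=1}^m\Big(\frac{u-\xi_j}{1-\xi_j}\Big)^2 .$$

This polynomial has degree $t$, is nonnegative on $[0,1]$, and vanishes at every node except $1$. It satisfies

$$\int_0^1f=\frac1{D_t},\qquad f(u)\ge\Big(\frac{u-a_t}{1-a_t}\Big)^t\quad(a_t\le u\le1).\tag{S3}$$

The first relation follows by applying $Q_t$, and the second by comparing each linear factor.

To define $\mu_t$, draw the overlap with $|0\rangle$ from $Q_t$ and the azimuth uniformly from $t+1$ equally spaced values. Averaging over the azimuth turns any polynomial of degree at most $t$ on the sphere into its rotational average, which is a polynomial of degree at most $t$ in $u$. Hence $\mu_t$ is a $t$-design.

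**Lemma S1.** *Let $L(u)$ be affine, nonnegative and nondecreasing on $[0,1]$, and let $q\ge t$. Every single-qubit $t$-design satisfies $\mathbb E\,L(u)^q\le Q_t[L^q]$.*

*Proof.* By continuity we may assume $L>0$. Let $H$ be the polynomial of degree at most $t$ that interpolates $L^q$ at the nodes, with double contact at the interior ones. The Hermite remainder formula gives

$$L(u)^q-H(u)=\frac{(L^q)^{(t+1)}(\xi)}{(t+1)!}\,(u-1)\,u^{t-2m}\prod_j(u-\xi_j)^2\le0$$

for some $\xi\in[0,1]$. Thus $\mathbb E L^q\le\mathbb EH=Q_t[H]=Q_t[L^q]$. ∎

### C. Independent qubits

The next lemma is a multiplicativity statement of the kind familiar for entanglement-breaking maps [20]. It is used only for Theorems 2 and 3.

**Lemma S2.** *Let $p,q\ge1$ and let the $x_i$ be independent. Suppose that $\|\langle x_i|B|x_i\rangle\|_{L^q}\le\|B\|_p$ for every $i$ and every positive semidefinite $2\times2$ matrix $B$. Then $\|\langle x|A|x\rangle\|_{L^q}\le\|A\|_p$ for every Hermitian $A$ on $n$ qubits.*

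*Proof.* Replacing $A$ by $|A|$ and using continuity, assume $A>0$. Put

$$A'=\langle x_1|A|x_1\rangle,\qquad B=\big(2^{1-n}\operatorname{tr}_{2,\dots,n}A^p\big)^{1/p}.$$

Then $\|B\|_p=\|A\|_p$. We claim that $\|A'\|_p\le\langle x_1|B|x_1\rangle$.

Fix $x_1$ and scale $A$ so that $\|A'\|_p=1$. Let $|j\rangle$ be an eigenbasis of $A'$, with eigenvalues $s_j$. Put $C_j=\langle j|A^p|j\rangle$, an operator on the first qubit. The function $s^{1/p}$ is operator concave, so $\langle j|A|j\rangle\le C_j^{1/p}$. Using concavity again with $\operatorname{avg}_js_j^p=1$,

$$1=\operatorname{avg}_js_j^{p}\le\Big\langle x_1\Big|\operatorname{avg}_j\,s_j^p\,(C_j/s_j^p)^{1/p}\Big|x_1\Big\rangle\le\langle x_1|B|x_1\rangle .$$

This proves the claim. Now condition on $x_1$, apply induction to $A'$, and apply the hypothesis to $B$. ∎

## SII. Proof of Theorem 1: Global loss

Fix $t\ge2$ and write $D=D_t$, $a=a_t$. In this section, "large $q$" means larger than a constant depending only on $t$.

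### A. A majorant on one qubit

Let $\mathbb H$ be the real space of Hermitian $2\times2$ matrices, with $\langle y,g\rangle=\operatorname{tr}(yg)$. Let $\mathcal P\subset\mathbb H$ be the set of rank-one projectors.

**Lemma S3.** *There are constants $q_0\ge2$ and $c$, depending only on $t$, with the following property. Let $q\ge q_0$, and let $N^2$ be a positive semidefinite quadratic form of trace one on $\mathbb H$. Then there are $e\in\mathcal P$ and finite families $\mathcal Y_0,\mathcal Y_1$ in $\mathbb H$ such that*

$$|\langle w,g\rangle|^q\le f(\langle w,e\rangle)\sum_{y\in\mathcal Y_1}|\langle y,g\rangle|^q+\sum_{y\in\mathcal Y_0}|\langle y,g\rangle|^q\tag{S4}$$

*for all $w\in\mathcal P$ and $g\in\mathbb H$, and*

$$\delta\sum_{y\in\mathcal Y_1}N(y)^q+\sum_{y\in\mathcal Y_0}N(y)^q\le\delta+ca^q\qquad\text{for all }\delta\in[1/D,1].\tag{S5}$$

*Proof.* Positive coefficients can be absorbed by rescaling the vectors $y$. We call $\sum_yN(y)^q$ the *cost* of the sum $\sum_y|\langle y,g\rangle|^q$.

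Let $e$ maximize $N$ on $\mathcal P$, and write $N(e)^2=1-\sigma^2$ with $\sigma\ge0$. Choose coordinates in which $e=|0\rangle\langle0|$. Then

$$e_0=e,\qquad e_1=X/\sqrt2,\qquad e_2=Y/\sqrt2,\qquad e_3=|1\rangle\langle1|$$

is an orthonormal basis, and $\sum_{j=1}^3N(e_j)^2=\sigma^2$. Put

$$g_j=\langle e_j,g\rangle,\qquad d_0=\frac{1-a}{50},\qquad\sigma_0=\frac{ad_0}8 .$$

*Case 1: $\sigma\ge\sigma_0$.* Let $\rho=\sigma_0^2/16$, and fix a finite $\rho$-net $\{w_k\}$ of $\mathcal P$. For each $w$ there is a $k$ with

$$|\langle w,g\rangle|\le|\langle w_k,g\rangle|+2\rho\max_j|g_j|\le\max\Big\{\frac{|\langle w_k,g\rangle|}{1-4\rho},\ \max_j\frac{|g_j|}2\Big\}.$$

So Eq. (S4) holds with $\mathcal Y_1$ empty and $\mathcal Y_0=\{w_k/(1-4\rho)\}\cup\{e_j/2\}$. We have $N(e_j/2)\le1/2$ and

$$N\Big(\frac{w_k}{1-4\rho}\Big)\le\frac{1-\sigma_0^2/2}{1-\sigma_0^2/4}<1 .$$

The size of the net depends only on $t$. For large $q$ the cost is therefore at most $1/D$, which proves Eq. (S5).

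*Case 2: $\sigma<\sigma_0$.* The tangent plane of $\mathcal P$ at $e$ is spanned by $e_1,e_2$. By maximality, both vectors are orthogonal to $e$ with respect to the form $N^2$.

Let $v$ be uniform on $\{\pm e_1,\pm e_2\}$, and define

$$\Phi=\mathbb E_v|\langle e+v/2,g\rangle|^q,\qquad r=2\max_{1\le j\le3}|g_j|,\qquad R=\sum_{j=1}^3|2g_j|^q .$$

Then $\Phi\ge|g_0|^q$ and $R\ge r^q$. The cost of $\Phi$ is at most $(1-\frac34\sigma^2)^{q/2}$, and the cost of $R$ is at most $(2\sigma)^q$.

Set $\eta=2\sigma/a+1/q$. For large $q$ we have $\eta\le d_0/2$. Writing $u=\langle w,e\rangle$, we claim that

$$|\langle w,g\rangle|^q\le f(u)\,\Phi+(a+2\eta)^q|g_0|^q+\eta^{-q}R .\tag{S6}$$

First suppose that $d=1-u\le d_0$. Then $w=u(e+\omega)+d\,e_3$, where $\omega\in\operatorname{span}(e_1,e_2)$ and $\|\omega\|_{\rm HS}^2=2d/u\le1/16$. The function $\psi(v)=1+4\langle\omega,v\rangle$ is nonnegative and satisfies

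$$\mathbb E_v\psi=1,\qquad\mathbb E_v[\psi\,(e+v/2)]=e+\omega,\qquad\mathbb E_v\psi^2=1+16d/u\le\exp(17d).$$

By Jensen's inequality and then Cauchy–Schwarz,

$$|\langle e+\omega,g\rangle|^q\le\big(\mathbb E_v\,\psi\,|\langle e+v/2,g\rangle|^{q/2}\big)^2\le\exp(17d)\,\Phi .$$

Since $u/(1-d/2)\le\exp(-d/2)$, we also have

$$|\langle w,g\rangle|\le u|\langle e+\omega,g\rangle|+\tfrac d2\,r\le\max\big\{\exp(-d/2)\,|\langle e+\omega,g\rangle|,\ r\big\}.$$

Hence $|\langle w,g\rangle|^q\le\exp[(17-q/2)d]\,\Phi+R$. By Eq. (S3), $f(u)\ge\exp[-2td/(1-a)]$. As $\eta\le1$, Eq. (S6) follows once $q\ge34+4t/(1-a)$.

Now suppose that $u<1-d_0$. Then

$$|\langle w,g\rangle|\le u|g_0|+r\le(u+\eta)\max\{|g_0|,\ r/\eta\}.$$

Since $u+\eta\le1$, it suffices to show that $(u+\eta)^q\le f(u)+(a+2\eta)^q$. This is clear if $u\le a+\eta$. Otherwise, Eq. (S3) gives, for large $q$,

$$f(u)\ge\eta^t\ge q^{-t}\ge(1-d_0/2)^q\ge(u+\eta)^q .$$

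This proves Eq. (S6), which has the form (S4).

It remains to check Eq. (S5). Because $2\sigma/\eta\le a$, its left side is at most

$$\delta\big(1-\tfrac34\sigma^2\big)^{q/2}+(a+2\eta)^q+a^q .$$

If $\sigma\le1/q$, then $\eta\le3/(aq)$, and the middle term is at most $\exp(6/a^2)\,a^q$. If $\sigma>1/q$, the first term is at most $\delta-3/(4Dq^2)$. The middle term is then at most $(a+d_0)^q$, which is below $3/(4Dq^2)$ for large $q$. In both cases Eq. (S5) holds with $c=1+\exp(6/a^2)$. ∎

### B. A majorant on $n$ qubits

**Lemma S4.** *Let $q\ge q_0$ and let $A$ be Hermitian on $n$ qubits. There are finitely many numbers $b_j\ge0$, sets $T_j\subseteq\{1,\dots,n\}$ and single-qubit states $\zeta_{ij}$ such that every product state satisfies*

$$|\langle x|A|x\rangle|^q\le\sum_jb_j\prod_{i\in T_j}f\big(|\langle\zeta_{ij}|x_i\rangle|^2\big),\tag{S7}$$

*and*

$$\sum_jb_j\,\delta^{|T_j|}\le(\delta+ca^q)^n\|A\|_{\rm HS}^q\qquad\text{for all }\delta\in[1/D,1].\tag{S8}$$

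*Proof.* We use induction on $n$. The cases $n=0$ and $A=0$ are trivial, so normalize $\|A\|_{\rm HS}=1$.

For $y\in\mathbb H$, put $A_y=\operatorname{tr}_1[(y\otimes I)A]$ and $N(y)=\|A_y\|_{\rm HS}$. Since $A=\sum_je_j\otimes A_{e_j}$ for any orthonormal basis, the form $N^2$ has trace one. Let $e,\mathcal Y_0,\mathcal Y_1$ be given by Lemma S3. They do not depend on $x$.

Write $|x\rangle=|x_1\rangle|\tilde x\rangle$. Apply Eq. (S4) with $w=|x_1\rangle\langle x_1|$ and $g=\langle\tilde x|A|\tilde x\rangle\in\mathbb H$. Then $\langle w,g\rangle=\langle x|A|x\rangle$ and $\langle y,g\rangle=\langle\tilde x|A_y|\tilde x\rangle$.

Since $f\ge0$, we may replace each $|\langle\tilde x|A_y|\tilde x\rangle|^q$ by its inductive majorant. This gives Eq. (S7), with qubit 1 belonging to $T_j$ exactly for the terms that come from $\mathcal Y_1$. Equation (S5) and the induction hypothesis give Eq. (S8). ∎

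### C. The upper bound

The $j$-th product in Eq. (S7) has degree at most $t$ in each qubit. Under any local $t$-design its mean is therefore $D^{-|T_j|}$. Taking $\delta=1/D$ in Eq. (S8) proves Eq. (4). In particular,

$$\mathbb E|\langle x|A|x\rangle|^q\le D^{-n}\exp(cDna^q)\,\|A\|_{\rm HS}^q .\tag{S9}$$

For $t=2$ we have $f(|\langle\zeta|x_i\rangle|^2)=\langle x_i|S|x_i\rangle^2$, where $S=(3|\zeta\rangle\langle\zeta|-I)/2$ has operator norm one. Each product is then the expectation of an operator of norm one in the state $|x\rangle^{\otimes2}$. For any local encoding, its mean is at most $4^{-|T_j|}+\mathcal M^{[2]}$. Using Eq. (S8) at both $\delta=1/4$ and $\delta=1$, we obtain Eq. (S9) with $D^{-n}$ replaced by $4^{-n}+\mathcal M^{[2]}$.

By definition, $\Lambda\operatorname{tr}O^2/\epsilon=a^{-\ell}$. Equations (S1), (S2) and (S9) give

$$P_\epsilon\le4^q\,a^{-q\ell}\exp(2cDna^q)\,D^{-2n}.$$

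Choose $q=q_0+\ln(n/\ell)/\ln(1/a)$. Then $a^{-q}=a^{-q_0}n/\ell$ and $na^q\le\ell$, so

$$P_\epsilon\le4^{q_0}\big[a^{-q_0}\exp(2cD)\big]^{\ell}\,(n/\ell)^{\ell+\ln4/\ln(1/a)}\,D^{-2n}.$$

As $\ell\ge1$, this is Eq. (2). The same calculation proves the version with $\mathcal M^{[2]}$.

### D. The lower bound

Use the example of Eq. (5) and put $k=\lfloor\ell\rfloor$. Suppose that $x_1$ and $x_1'$ both equal the $+1$ eigenstate of $Y$. Suppose also that exactly $k$ of the other $2n-2$ overlaps equal $a$, and the rest equal $1$. Then $K=\Lambda a^k\ge\epsilon$.

Let $\pi_t>0$ be the weight of the node $a$. Since $\binom{2n-2}k\ge(n/k)^k\ge(n/\ell)^{\ell-1}$,

$$P_\epsilon\ge\binom{2n-2}{k}\pi_t^kD^{-(2n-k)}\ge\pi_t^{\ell}\,(n/\ell)^{\ell-1}D^{-2n}.$$

This proves Eq. (3) and completes the proof of Theorem 1. ∎

## SIII. Proof of Theorem 2: Arbitrary observables

### A. The upper bounds

By Eqs. (S1) and (S2), it suffices in each case to prove

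$$\|\langle x|A|x\rangle\|_{L^q}\le\|A\|_2 .\tag{S10}$$

Up to scaling and a change of basis, a nonzero positive single-qubit operator is $B=I+bZ$ with $0\le b\le1$. Its expectation value is $1+bz$, where $z=2u-1$.

*Independent 2-designs.* Under $Q_2$, the variable $z$ equals $1$ with probability $1/4$ and $-1/3$ otherwise. By Lemmas S1 and S2, we need to show that, for $q=q_*$ and $0\le b\le1$,

$$\Psi(b)=\ln\big[\tfrac14(1+b)^q+\tfrac34(1-b/3)^q\big]-\tfrac q2\ln(1+b^2)\le0 .$$

This is a case of the biased two-point hypercontractive inequality [13,14]. We include a short proof.

On $[0,1)$, the derivative $\Psi'$ has the same sign as

$$F(b)=(q-1)\ln\frac{1+b}{1-b/3}-\ln\frac{1+3b}{1-b}.$$

The function

$$F'(b)=\frac{4(q-1)}{(1+b)(3-b)}-\frac4{(1+3b)(1-b)}$$

has a quadratic numerator. Hence $F$ has at most three zeros in $[0,1)$, counted with multiplicity.

Since $(9/5)^{q/2}=3$, both $\Psi$ and $F$ vanish at $0$ and at $1/2$. Rolle's theorem for $\Psi$ gives a third zero of $F$ between them, so all three zeros are simple. As $F'(0)=4(q-4)/3<0$, the successive signs of $\Psi'$ are $-,+,-$. Therefore $\Psi\le0$.

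*Independent 3-designs and arbitrary 4-designs.* For a single-qubit 3-design,

$$\mathbb E(1+bz)^4=1+2b^2+b^4\,\mathbb Ez^4\le(1+b^2)^2 .$$

Lemma S2 gives Eq. (S10) with $q=4$. Under an arbitrary local 4-design, $\mathbb E\langle x|A|x\rangle^4$ equals its value for independent Haar-random qubits, so the same bound holds.

*Arbitrary 2-designs.* Bonami's two-point inequality [12] states that $(1+b^2/3)^{1/2}\le\|I+bZ\|_{4/3}$. Lemma S2 then gives $\mathbb E\langle x|B|x\rangle^2\le\|B\|_{4/3}^2$ for independent Haar-random qubits and every Hermitian $B$ on $n$ qubits. This is a case of the inequality in Ref. [15]. Its left side is the same for all local 2-designs. By Jensen's inequality,

$$\mathbb E|\langle x|A|x\rangle|^3\le\mathbb E\big\langle x\big||A|^{3/2}\big|x\big\rangle^2\le\big\||A|^{3/2}\big\|_{4/3}^2=\|A\|_2^3 .$$

### B. The lower bounds

Take $U=e^{i\theta X_1}$ at $\theta=0$ and $O=Y\otimes B$, where $B$ acts on the other $n-1$ qubits. Write $|x\rangle=|x_1\rangle|\tilde x\rangle$ and $z_i=\langle x_i|Z|x_i\rangle$. Then $\Lambda=1$ and

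$$K(x,x')=4z_1z_1'\,\langle\tilde x|B|\tilde x\rangle\langle\tilde x'|B|\tilde x'\rangle .\tag{S11}$$

Choose $B=[(I+bZ)/\sqrt{1+b^2}\,]^{\otimes(n-1)}$, so that $\beta=1$. For independent, identically distributed qubits,

$$\mathbb E|K/4|^s=(\mathbb E|z|^s)^2\,J(s)^{2n-2},\qquad J(s)=\frac{\mathbb E(1+bz)^s}{(1+b^2)^{s/2}} .$$

Suppose that $P_\epsilon\le C_n\Xi^{\,q}$ for all $\epsilon$, with $C_n=2^{o(n)}$. Integrating the tail gives $\mathbb E|K/4|^s\le1+C_ns/(q-s)$ for $0<s<q$. Hence $J(s)\le1$ for all such $s$.

For the tetrahedron and $b=1/2$, we have $J(q_*)=1$. Strict monotonicity of $L^s$ norms gives $J(s)>1$ for $s>q_*$. Thus $q\le q_*$.

For Haar-random qubits, $J(s)=1+s(s-4)b^2/6+O(b^3)$. This exceeds one when $s>4$ and $b>0$ is small. Thus $q\le4$. ∎

## SIV. Proof of Theorem 3: Bounded observables

### A. The upper bound

A design of order $t\ge4$ is also a 4-design, so assume $t\in\{2,3,4\}$. Put $\gamma_t=\alpha_t/2$. We first show that

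$$Q_t\big[y^{\gamma_t(1-u)}\big]\le\Big(\frac{1+y}2\Big)^{\gamma_t}\qquad(0\le y\le1),\tag{S12}$$

with the convention $0^0=1$.

For $t=2$, this reads $3y^{4/3}\le2y+y^2$, which is the arithmetic–geometric mean inequality.

For $t=3$, $Q_3$ is Simpson's rule. The claim is $1+4y^{\gamma/2}+y^\gamma\le(1+y)^\gamma$ at $\gamma=\log_26$, which is Lemma 8 of Kane and Tao [16].

For $t=4$, put $y=e^{-2h}$ and $z=2u-1$. The claim becomes $\cosh^3h-Q_4[e^{3hz}]\ge0$. The nodes of $Q_4$ are $z=(-1\pm\sqrt6)/5$ and $z=1$, the last with weight $1/9$. The left side is thus a linear combination of the functions $e^{3hz}$ with

$$z=-1,\quad\frac{-1-\sqrt6}5,\quad-\frac13,\quad\frac{-1+\sqrt6}5,\quad\frac13,\quad1 .$$

Its coefficients have signs $+,-,+,-,+,+$. By Descartes' rule for exponential sums, it has at most four real zeros, counted with multiplicity. Both of its terms equal $1+3h^2/2+O(h^4)$, so all four zeros are at $h=0$. It is positive for large $h$, and therefore for all $h>0$. This proves Eq. (S12).

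Now fix $\gamma=\alpha/2<\gamma_t$. We claim that, for all sufficiently large $p$,

$$Q_t\Big[\big(u+(1-u)y^{1/p}\big)^{\gamma p}\Big]\le\Big(\frac{1+y}2\Big)^{\gamma}\qquad(0\le y\le1).\tag{S13}$$

With $y=e^{-2h}$, the logarithm of the ratio of the two sides is

$$\ln Q_t\Big[\big(\cosh\tfrac hp+z\sinh\tfrac hp\big)^{\gamma p}\Big]-\gamma\ln\cosh h=\frac{\gamma h^2}6\Big(\gamma-3+\frac2p\Big)+O(h^3).$$

The error is uniform in large $p$, because the left side is analytic in $(h,1/p)$ near $(0,0)$. Since $\gamma<3$, there is a $y_0<1$ such that Eq. (S13) holds on $[y_0,1]$ for all large $p$.

On $[0,y_0]$, Eq. (S12) and strict monotonicity of power means give $Q_t[y^{\gamma(1-u)}]<((1+y)/2)^\gamma$. For each node $u$, the function $(u+(1-u)y^{1/p})^p$ decreases to $y^{1-u}$ as $p\to\infty$. The convergence is uniform in $y$ by Dini's theorem. This proves Eq. (S13).

Take such a $p\ge2$ with $q=\gamma p\ge t$. Up to scaling and a change of basis, a nonzero positive single-qubit operator is $\operatorname{diag}(1,y^{1/p})$. Lemma S1 and Eq. (S13) therefore verify the hypothesis of Lemma S2. Since $O$ has operator norm at most one,

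$$\|\phi_\lambda\|_{L^q}\le\|A_\lambda\|_p\le2\|O\|_p\le2\beta^{1/p}.$$

Equation (S2) now gives $P_\epsilon\le(4\Lambda/\epsilon)^q\beta^{2\gamma}=(4\Lambda/\epsilon)^q\beta^\alpha$.

### B. The lower bound

For $t=2,3$, the example of Eq. (5) with $\Lambda=1$ has $\beta=2^{-n}$ and $P_{1/4}\ge D_t^{-2n}=\beta^{\alpha_t}$.

For $t\ge4$, use independent Haar-random qubits in Eq. (S11). Fix $0<s<s'<1$, and let $B$ be the spectral projector for $\sum_{i\ge2}Z_i\ge s(n-1)$. By Hoeffding's inequality, $\beta\le e^{-s^2(n-1)/2}$.

If $\sum_{i\ge2}z_i\ge s'(n-1)$, then $\langle\tilde x|B|\tilde x\rangle\ge1/2$ for large $n$, by Chebyshev's inequality for the measurement outcomes. By Cramér's theorem, this event has probability $e^{-nI(s')+o(n)}$. Here $I$ is the rate function of the uniform distribution on $[-1,1]$, and $I(s)=3s^2/2+O(s^3)$.

If both samples satisfy this event and $|z_1|,|z_1'|\ge1/2$, then $|K|\ge1/4$. Hence

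$$P_{1/4}\ge e^{-2nI(s')+o(n)}.$$

A bound $P_{1/4}\le{\rm const}\cdot\beta^\alpha$ would imply $\alpha s^2/2\le2I(s')$. Letting $s'\downarrow s$ and then $s\downarrow0$ gives $\alpha\le6$. This completes the proof of Theorem 3. ∎
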